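# Hierarchical Identifiability from One Gaussian Innovation per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate representations in additive hierarchical models with Gaussian innovations are known to be identifiable when the width more than doubles at every layer and two further conditions tie the learned model to the true one. We show that these requirements can be dropped. For invertible transitions, it suffices that the true conditional means are curved and that every intermediate coordinate receives some innovation. The observed distribution then determines each intermediate layer up to permutation and component-wise affine maps, the root up to permutation and component-wise diffeomorphisms, and the innovations up to linear maps. Innovation covariances may depend on the state, and one scalar innovation per layer is enough. At depth $L$ and root dimension $d$, the required observation dimension falls from at least $2^L(d+1)-1$ to $d+L$, the least that the model permits. The main tool is a rigidity theorem for component-wise maps between conditionally Gaussian distributions, which we prove by factoring entire functions.

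## 1 Introduction

Nonlinear latent-variable models are rarely determined by the distribution of their observations (Hyvärinen & Pajunen, 1999). Depth adds a further ambiguity, because a change of coordinates in one layer can be undone by the next transition.

Anonymous (2026) recently controlled this ambiguity for transitions $z^{\ell+1}=\mu^\ell(z^\ell)+B^\ell\epsilon^\ell$ with additive mean $\mu^\ell$ and Gaussian innovation $\epsilon^\ell$, in a framework named hierarchically identifiable representation learning (HIRL). The HIRL theorem has two main limitations. Its widths must grow exponentially with depth. It also compares the true model only with learned models that already stand in a particular relation to it. Most importantly, the learned innovation must have mean zero given the *true* state, which no learner can enforce. The theorem therefore leaves open whether other hierarchies of the same form explain the same data.

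In this work, we show that the Gaussian innovations remove the inter-layer ambiguity by themselves. Suppose that a distribution is Gaussian along all lines in some direction, and that its image under a component-wise map has the same property for a possibly different direction. We prove that the map is affine in every coordinate in which both directions are nonzero. This holds in every dimension, with no rank or genericity condition.

We make three contributions. First, we prove this rigidity theorem (Proposition 1). Second, we deduce hierarchical identifiability for every strictly increasing sequence of widths, with nondegeneracy conditions on the true model alone (Theorem 1). Third, we treat coordinates that receive no innovation, and show that for injective transitions the centering and deconvolution assumptions of the HIRL theorem are redundant (Theorem 2).

## 2 Background

**Flat generative models and generator-side constraints.** Lachapelle et al. (2023) identify additive decoders under a sufficient-nonlinearity condition, and Brady et al. (2025) allow higher-order interactions. Kivva et al. (2022) and Wu (2026) treat piecewise-affine decoders with Gaussian-mixture priors. Fronzi (2026) identifies a composition of two additive layers from its input–output function, given $n$ hidden nodes and at least $2n+2$ inputs. In our setting, the inputs are unobserved.

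**Post-nonlinear models.** Unknown component-wise distortions have been removed by assuming independent sources (Taleb & Jutten, 1999) or a null space of a linear mixing matrix (Lyu & Fu, 2022). Zhang & Hyvärinen (2009) study them in causal discovery. Our rigidity theorem needs neither independent sources nor linear mixing.

**Hierarchical generative models.** Nonlinear hierarchies have been identified through graphical restrictions (Kong et al., 2023) or temporal structure (Li et al., 2025). The closest result is Theorem 1 of Anonymous (2026), from which we take the model, the backward induction, and the idea of locating innovations through Gaussian directions. We refer to its assumptions as H1–H8:

- **H1.** Transitions are locally invertible, with mean $A^\ell r^\ell(z^\ell)$, where $r^\ell$ is additive and $A^\ell$ has full column rank.
- **H2.** The $2d^\ell$ vectors $\partial_i\mu^\ell,\partial_i^2\mu^\ell$ are linearly independent almost everywhere, where $d^\ell=\dim z^\ell$.
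- **H3.** $A^\ell$ has a nontrivial left null space.
- **H4.** $\epsilon^\ell$ is Gaussian and independent of $z^\ell$. The directions in which $\log p_{z^{\ell+1}}$ has constant second derivative form exactly $\operatorname{Im}B^\ell$.
- **H5.** The learned model has the same dimensions and satisfies H1, H3 and H4.
- **H6.** $\mathbb E[\hat\epsilon^\ell\mid z^\ell]=0$.
- **H7.** A rank condition, restated as (4) below, links the learned null space to the true mean.
- **H8.** The maps between true and learned layers permit Gaussian deconvolution.

**Notation.** Superscripts index layers, and hats mark learned quantities. We write $J_h$ for the Jacobian of $h$, $\odot$ for the entrywise product, $e_i$ for a standard basis vector, and $\mu_{\mathcal S}$ for the coordinates of $\mu$ indexed by $\mathcal S$. Diffeomorphisms are $C^2$. A diffeomorphism is *component-wise* if its Jacobian is diagonal. On a convex domain, this means that each output is a function of the corresponding input.

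## 3 Model definition

### 3.1 Stochastic hierarchy with innovations

The hierarchy consists of states $z^0,\dots,z^L=x$ of widths $d^0<\dots<d^L$. Put $q^\ell=d^{\ell+1}-d^\ell$.

**Assumption 1 (Invertible additive transitions).** *The root has a density that is positive on a connected open set $\mathcal Z^0$ and zero elsewhere. For $\ell=0,\dots,L-1$,*
$$z^{\ell+1}=f^\ell(z^\ell,\epsilon^\ell)=\mu^\ell(z^\ell)+B^\ell\epsilon^\ell,\qquad \mu^\ell(z)=\sum_{i=1}^{d^\ell}r_i^\ell(z_i),\tag{1}$$
*where the $r_i^\ell$ are $C^2$ curves in $\mathbb R^{d^{\ell+1}}$, and $f^\ell$ is a diffeomorphism from $\mathcal Z^\ell\times\mathbb R^{q^\ell}$ onto an open set $\mathcal Z^{\ell+1}$.*

The mixing matrix of H1 is absorbed into the curves. Invertibility is global here, whereas H1 states it locally (see Appendix A). The root density need not be continuous or factorize.

**Assumption 2 (Conditionally Gaussian innovations).** *Given $z^\ell$, the innovation $\epsilon^\ell$ has law $\mathcal N(0,\Sigma^\ell(z^\ell))$, where $\Sigma^\ell$ is continuous and positive definite, with bounded inverse.*

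We next weaken sufficient nonlinearity. A $C^2$ immersion $\mu:\mathcal Z\to\mathbb R^m$, with $\mathcal Z\subseteq\mathbb R^d$, is *ruled* if every point of $\mathcal Z$ lies on a $C^2$ curve $z(t)$, $t\in\mathbb R$, with $\dot z\ne0$, along which $\mu$ is affine in $t$. For an additive immersion $\mu=\sum_i r_i(z_i)$, let $\nu_i(z)$ be the component of $r_i''(z_i)$ orthogonal to $\operatorname{Im}J_\mu(z)$. We call an additive immersion *curved* if it is not ruled and one of the following holds:

- **(a)** On a dense subset of $\mathcal Z$, the $\nu_i$ are nonzero and pairwise non-parallel.
- **(b)** $m=d+1$, the $\nu_i$ are all nonzero on a dense subset of $\mathcal Z$, and no tangent-direction curve $t\mapsto[r_i'(t)]$ maps an interval into an algebraic curve in projective space $\mathbb P^d$.

**Assumption 3 (Curvature).** *Every $\mu^\ell$ is curved.*

H2 implies Assumption 3 (Appendix A). Condition (a) can hold with two innovations per layer at any width, and condition (b) with one.

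**Assumption 4 (Innovations reach every intermediate coordinate).** *For $\ell\le L-2$, the matrix $B^\ell$ has no zero row.*

This excludes only a null set of matrices. Section 4.1 treats the excluded case.

### 3.2 Learned stochastic hierarchy

**Assumption 5 (Learned hierarchy).** *The learned hierarchy has depth $L$, has widths $\hat d^\ell\le d^\ell$, and satisfies Assumptions 1 and 2. Its last layer has the law of $x$, and $\hat{\mathcal Z}^L=\mathcal Z^L$.*

Equality of the domains follows from equality of the laws whenever each domain is the interior of its closure. Since the learned transitions are invertible, we may set $\hat z^L=x$ and compute all learned variables from $x$. This is the exact-reconstruction setting of HIRL. The learned model need not satisfy Assumption 3 or 4.

## 4 Hierarchical identifiability

We now state the main result, which is proved in Appendix B.

**Theorem 1 (Hierarchical identifiability).** *Under Assumptions 1–5, the true and learned widths agree, and on the whole domain*
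$$\hat z^\ell=P^\ell D^\ell z^\ell+c^\ell\quad(1\le\ell\le L-1),\qquad \hat z^0=P^0k^0(z^0),\qquad \hat\epsilon^\ell=R^\ell\epsilon^\ell\quad(0\le\ell\le L-1).$$
*Here the $P^\ell$ are permutation matrices, the $D^\ell$ are nonsingular diagonal matrices, the $c^\ell$ are constant vectors, $k^0$ is a component-wise diffeomorphism, and the $R^\ell$ are invertible matrices.*

*If $B^{L-1}$ also has no zero row, the last sentence of Assumption 5 can be weakened to $\hat z^L=k^L(z^L)$ for an unknown component-wise diffeomorphism $k^L:\mathcal Z^L\to\hat{\mathcal Z}^L$. The same conclusions hold, and $k^L$ is affine.*

The second part shows that unknown monotone distortions of the sensors do not affect identifiability. The bound $\hat d^\ell\le d^\ell$ can be omitted if the learned model also satisfies Assumptions 3 and 4, so the widths need not be known.

**Proof overview.** Let $y$ have a density $p$ that is positive on a connected open set $\Omega$ and zero elsewhere. We call $b\neq0$ a *Gaussian direction* of $y$ if $\Omega+\mathbb Rb=\Omega$ and, for every real $t$,
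$$p(y+tb)=p(y)\exp\!\big(-t\,\xi_b(y)-\tfrac12t^2\kappa_b(y)\big)\quad\text{for almost every }y\in\Omega,\tag{2}$$
where the *score* $\xi_b$ is continuous and the *precision* $\kappa_b$ is continuous, positive and bounded.

Suppose inductively that the true and learned layers $\ell+1$ are related by a component-wise map $h$. The rigidity theorem makes $h$ affine in each coordinate that receives innovations in both models. Because the true mean is not ruled, there are no Gaussian directions besides the innovation directions, so the two innovation subspaces correspond. The surface $\mu^\ell(\mathcal Z^\ell)$ is the common zero set of their scores, so the two mean surfaces correspond as well. Curvature then determines the coordinates on this surface, which gives a component-wise map at layer $\ell$.

**Dimensional requirement.** H2 and H3 force $d^{\ell+1}\ge2d^\ell+1$, hence $d^L\ge2^L(d^0+1)-1$, and H7 forces $d^0\ge3$. Section 4.2 shows that Theorem 1 applies to every sequence $1\le d^0<\dots<d^L$. Its only dimensional requirement is thus
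$$d^L\ge d^0+L,\tag{3}$$
which every invertible hierarchy with an innovation at each transition must satisfy. For $d^0=L=10$, the requirement falls from at least $11{,}263$ observed coordinates to $20$.

### 4.1 Partial identifiability

We now drop Assumption 4. Let $\mathcal S^\ell$ index the nonzero rows of $B^\ell$.

**Theorem 2 (Coordinates without innovations).** *Suppose that Assumptions 1, 2, 3 and 5 hold, with equal widths.*

*(i) Suppose that $\mu^\ell_{\mathcal S^\ell}$ is curved for $\ell\le L-2$. Then all layers are identified up to permutation and component-wise diffeomorphisms, and all innovations up to invertible linear maps. An intermediate coordinate $z_a^{\ell+1}$ is identified up to an affine map if $a\in\mathcal S^\ell$, or if $\nabla\mu_a^\ell$ has at least two nonzero entries on a dense set. It is not so identified if $a\notin\mathcal S^\ell$ and $\mu_a^\ell$ depends on a single coordinate.*

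*(ii) Suppose instead that the true covariances are constant, and that two conditions hold for $\ell\le L-2$. First, every Gaussian direction of $\hat z^{\ell+1}$ with constant precision lies in $\operatorname{Im}\hat B^\ell$. Second, some matrix $\hat Q$ with $\hat Q^\top\hat\mu^\ell\equiv0$ satisfies, at every point of $\mathcal Z^\ell$,*
$$\hat Q^\top\big(v\odot\partial_i\mu^\ell\odot\partial_j\mu^\ell\big)=0\ \text{ for all }i<j\quad\Longrightarrow\quad v=0.\tag{4}$$
*Then the conclusions of the first part of Theorem 1 hold.*

Appendix C contains the proof. As in the HIRL proof, (4) is read after the learned coordinates have been reordered by the permutation from the preceding induction step.

For real-analytic means, part (i) is an exact criterion: a coordinate is affinely identifiable if and only if it receives an innovation or has at least two parents. The nondegeneracy conditions in part (ii) follow from H1–H5 and H7. Hence, for hierarchies that are invertible as in Assumption 1, H6 and H8 can be deleted from the HIRL theorem whatever the zero pattern of $B^\ell$.

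### 4.2 Examples of admissible and degenerate models

Fix $d,q\ge1$, let $\mathcal Z=\mathbb R^d$, and let $B$ consist of the last $q$ standard basis vectors of $\mathbb R^{d+q}$.

- If $q\ge2$, take $r_i(t)=te_i+\frac12t^2(e_{d+1}+i\,e_{d+2})$. Condition (a) holds.
- If $q=d=1$, take $r_1(t)=(t,t^2/2)$. Condition (a) holds.
- If $q=1$ and $d\ge2$, take $r_i(t)=te_i+\frac12\sin(t)\,e_{i^+}+\frac12t^2e_{d+1}$, where $i^+$ is the cyclic successor of $i$ in $\{1,\dots,d\}$. Each $\nu_i(0)$ equals $e_{d+1}$, so the $\nu_i$ are nonzero on a dense set by analyticity. No arc of $[1:\frac12\cos t:t]$ is algebraic, so (b) holds.

In each case, the first $d$ coordinates of $\mu$ are the identity plus a contraction, so the transition is a diffeomorphism of $\mathbb R^{d+q}$. The vectors $\nu_i(0)$ lie in an open half-space, so $\mu$ is not ruled (Appendix A). Multiplying $\mu$ and $B$ by an invertible matrix whose last column has no zero entry preserves these properties and gives Assumption 4. Stacking such transitions realizes every strictly increasing sequence of widths.

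Neither Assumption 3 nor Assumption 4 can be deleted from Theorem 1. If $\mu^\ell$ is a linear image of $(z,\|z\|^2)$ with $d^\ell\ge2$, rotating layer $\ell$ preserves additivity of the adjacent transitions. If the final multiplication is omitted from the first example, the first $d$ outputs have one parent and no innovation, and they can be reparameterized freely. Some restriction on the learned widths is also needed, since a wider root can absorb an independent innovation coordinate.

## 5 Discussion and conclusion

**Implications.** The proof uses (a) and (b) only to show that each mean has a unique additive parameterization. Conversely, a second parameterization of $\mu^\ell$ gives a second root for the hierarchy truncated at layer $\ell$. Thus, under Assumption 4 and for means that are not ruled, all truncations of a hierarchy are identifiable exactly when each mean is identifiable as a flat additive decoder.

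**Limitations and future directions.** Our results concern exact distributions and give no finite-sample guarantee. They do not cover non-injective transitions, or innovations that are not conditionally Gaussian. Like the HIRL theorem, they require $d^{\ell+1}=d^\ell+\dim\epsilon^\ell$, and so do not cover the experiments of Anonymous (2026), in which the layers are wider than this.

**Conclusion.** One Gaussian innovation that reaches every coordinate of a layer rules out its nonlinear component-wise reparameterizations. Curved additive hierarchies are therefore identifiable with widths that grow only linearly in depth.

## A Interpretation of assumptions

**Invertibility.** In HIRL, the encoder makes every learned variable a function of $x$. Identification on the whole domain is then possible only if the true variables are functions of $x$ too. This is why Assumption 1 asks for injectivity.

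**Curvature.** If an additive immersion is affine along $z(t)$, the normal component of its second derivative gives $\sum_i\dot z_i^2\nu_i=0$. It is therefore not ruled if the $\nu_i$ lie in an open half-space at even one point. A bounded immersion, such as one built from $\tanh$ features, is never ruled. Under H2 the $\nu_i$ are linearly independent almost everywhere, which gives both (a) and the half-space condition. For an analytic mean, it suffices to check (a) at one point.

## B Proof of Theorem 1

*Proof.* We use backward induction, with Proposition 2 below as the induction step. Suppose that layers $\ell+1$ have equal widths and, after reordering the learned coordinates, satisfy $\hat z^{\ell+1}=h(z^{\ell+1})$ with $h$ component-wise. This holds for $\ell=L-1$.

Either $h$ is the identity or $B^\ell$ has no zero row. Proposition 2 therefore applies, with $\mathcal T$ the set of all coordinates, and gives $\hat q^\ell\le q^\ell$. The reverse inequality follows from $\hat d^\ell\le d^\ell$. (If the learned model satisfies Assumptions 3 and 4, it follows instead by exchanging the two models.)

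The proposition now shows that $h$ is affine, that $\hat\epsilon^\ell=R^\ell\epsilon^\ell$, and that layers $\ell$ are related by a component-wise diffeomorphism up to permutation. Continuing to $\ell=0$ proves both parts. ∎

The first lemma is classical in substance. Case (a) is the simultaneous-diagonalization argument (Leurgans et al., 1993). Case (b) is a form of the Lie–Wirtinger theorem on translation manifolds (see Little, 1983). We include proofs under our $C^2$ hypotheses.

**Lemma 1 (Coordinate separation).** *Let $\mu=\sum_i r_i(z_i)$ be curved on a connected open set, let $\hat\mu=\sum_j\hat r_j(\hat z_j)$ be $C^2$, and let $k$ be a diffeomorphism with $\hat\mu\circ k=\mu$. Then $k$ is component-wise up to permutation.*

*Proof.* It suffices to show that $J=J_k(z)$ is monomial for $z$ in the dense set of (a) or (b). Continuity and invertibility then make it monomial everywhere, and connectedness fixes the permutation.

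For a vector $n$ orthogonal to the common tangent space, differentiating twice gives
$$J^\top\operatorname{diag}(n\cdot\hat r_j'')\,J=\operatorname{diag}(n\cdot\nu_i).\tag{5}$$

*Case (a).* Choose normal vectors $n,n'$ such that all $n\cdot\nu_i$ are nonzero and the ratios $(n'\cdot\nu_i)/(n\cdot\nu_i)$ are distinct. Multiplying the inverse of (5) for $n$ by (5) for $n'$ gives $J^{-1}\hat\Delta J=\Delta$, where $\Delta$ and $\hat\Delta$ are diagonal and $\Delta$ has distinct entries. Hence $J$ is monomial.

*Case (b).* Let $n^*$ be a nonzero normal vector at $z$, and put $r_{d+j}=-\hat r_j$. By (5), $n^*\cdot r_i''\ne0$ for all $i\le2d$. For $n$ near $n^*$, the equations $n\cdot r_i'(t_i)=0$ thus have locally unique $C^1$ solutions $t_i(n)$. Since the tangent spaces agree, $k(t_1,\dots,t_d)=(t_{d+1},\dots,t_{2d})$, and so $\sum_{i\le2d}r_i(t_i(n))=0$.

Choose orthonormal coordinates, indexed $0,\dots,d$, in which every $r_{i0}'$ is nonzero near the base point. Put
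$$\gamma_i=(r_{i1}',\dots,r_{id}')/r_{i0}',\qquad w_i=r_{i0}'\,\partial_0t_i,$$
where $\partial_a=\partial/\partial n_a$. Implicit differentiation gives $\partial_at_i=\gamma_{ia}\partial_0t_i$ and $w_i\ne0$. For a multi-index $\beta$, define
$$u_\beta(n)=\sum_{i\le2d}\int_{t_i(n^*)}^{t_i(n)}\gamma_i(t)^\beta\,r_{i0}'(t)\,dt.$$
Then $u_0=0$ and $\partial_0u_{\beta+e_a}=\partial_au_\beta$. Hence $\partial_0^{|\beta|}u_\beta=\partial^\beta u_0=0$ as distributions. On the line $n=(s,n_1^*,\dots,n_d^*)$, every sum $\sum_iw_i\gamma_i^\beta=\partial_0u_\beta$ is therefore a polynomial in $s$.

Suppose that, at the base point, $r_1'$ is parallel to no $\hat r_j'$. Then $\gamma_1\ne\gamma_i$ for all $i>1$. Choose a linear form whose values $g_i$ on the $\gamma_i$ satisfy $g_1\neq g_i$ for $i>1$. The matrix
$$\Big(\sum_iw_ig_i^{\,j+l}\Big)_{0\le j<2d,\ 0\le l\le2d}$$
has polynomial entries and more columns than rows, so it has a nonzero polynomial null vector $(a_l(s))$. With $A(s,g)=\sum_la_l(s)g^l$, this says that $\sum_iw_ig_i^jA(s,g_i)=0$ for $j<2d$. Combining these equations with the coefficients of $\prod_{i>1}(g-g_i)$ gives $A(s,g_1(s))=0$.

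The admissible linear forms contain a basis. So, on some subinterval, every coordinate of $\gamma_1$ is an algebraic function of $s$. Since $\partial_0t_1\neq0$, this contradicts (b). The same argument applies to each $i\le d$. Thus every $r_i'=\sum_jJ_{ji}\hat r_j'$ is parallel to some $\hat r_j'$, and $J$ is monomial. ∎

Part (i) of the next lemma adapts the standard calculation for distributions with normal conditionals (Arnold et al., 1999).

**Lemma 2 (Gaussian directions).**

1. *If $b$ and $w$ are Gaussian directions of $y$, then $\kappa_b(y+tw)$ is constant in $t$ and $\xi_b(y+tw)$ is affine in $t$. For $w=b$, the slope is $\kappa_b(y)$.*
2. *If $b$ is a Gaussian direction of $y$, and $h$ is a diffeomorphism with $J_hb\equiv\hat b$, then $\hat b$ is a Gaussian direction of $h(y)$. Score and precision agree at corresponding points.*
3. *Let $y=\mu(z)+B\epsilon$ satisfy Assumptions 1 and 2, except possibly additivity, and put $\Lambda=\Sigma(z)^{-1}$. Each $Bu\ne0$ is a Gaussian direction, with score $u^\top\Lambda\epsilon$ and precision $u^\top\Lambda u$. If $\mu$ is not ruled, there are no others.*
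4. *Let $\hat y=h(y)$ with $h$ component-wise. If some Gaussian direction of $y$ or $\hat y$ has a nonzero $a$th entry, then $h_a$ is a strictly monotone function of $y_a$ alone. For a set $\mathcal A$ of such coordinates, let $h^{\mathcal A}$ apply $h_a$ for $a\in\mathcal A$ and fix the other coordinates. Each Gaussian direction of $\hat y$ supported in $\mathcal A$ is a Gaussian direction of $h^{\mathcal A}(y)$, with the same score and precision.*

We refer to these statements as (i)–(iv).

*Proof.* (i) Apply (2) to the shifts $sb$ and $tw$ in both orders. By continuity, for all $y,s,t$,
$$s[\xi_b(y+tw)-\xi_b(y)]+\tfrac{s^2}{2}[\kappa_b(y+tw)-\kappa_b(y)]=t[\xi_w(y+sb)-\xi_w(y)]+\tfrac{t^2}{2}[\kappa_w(y+sb)-\kappa_w(y)].$$
This function has degree at most two in each of $s$ and $t$, so it is a polynomial. Its coefficient of $s^2$ is a bounded polynomial in $t$ that vanishes at $0$, and is therefore zero. The same holds for the coefficient of $t^2$. Setting $s=1$ shows that $\xi_b(y+tw)$ is affine. For $w=b$, comparison with the single shift $(s+t)b$ gives the slope.

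(ii) We have $h(y+tb)=h(y)+t\hat b$, so $J_h$ is constant along these lines. The change-of-variables formula transfers (2).

(iii) The density of $y$ is $p_z(z)\,\mathcal N(\epsilon;0,\Sigma(z))/|\det[J_\mu(z)\ B]|$. A shift by $tBu$ fixes $z$ and adds $tu$ to $\epsilon$, which gives (2).

Now let $w\notin\operatorname{Im}B$ be a Gaussian direction, and let $(z(t),\epsilon(t))$ be the state and innovation of $\mu(z)+tw$. By (i), $\Lambda$ is constant and $\Lambda\epsilon(t)$ is affine in $t$. Hence $\mu(z(t))=\mu(z)+tw-B\epsilon(t)$ is affine with nonzero slope. Since $z$ was arbitrary, $\mu$ is ruled.

(iv) Let $b$ be a Gaussian direction of $y$ with $b_a\neq0$. For every real $s$, the slice $\Omega\cap\{y_a=s\}$ is the image of $\Omega$ under projection along $b$, so it is nonempty and connected. As $J_h$ is diagonal, $h_a$ is constant on each slice. It is thus a function of $y_a\in\mathbb R$ with nonvanishing derivative. For a Gaussian direction of $\hat y$, apply this argument to $h^{-1}$ and invert.

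It follows that $h^{\mathcal A}$ is a diffeomorphism onto its image. The Jacobian of $h^{\mathcal A}\circ h^{-1}$ fixes all vectors supported in $\mathcal A$, so (ii) applies. ∎

**Proposition 1 (Gaussian rigidity).** *Let $\hat y=h(y)$, where $h$ is a component-wise diffeomorphism. Let $b$ and $\hat b$ be Gaussian directions of $y$ and $\hat y$, respectively. If $b_a\hat b_a\ne0$, then $h_a$ is affine.*

Besides textbook complex and functional analysis, the proof uses two published results. Write $M(r,G)=\max_{|t|\le r}|G(t)|$.

- **Branched coverings** (Milnor, 2006, Theorem E.1). Let $X$ be a connected noncompact Riemann surface, and let $N:X\to\{1,2,\dots\}$ equal $1$ outside a closed discrete set. There is a branched covering $\tau:\tilde X\to X$, with $\tilde X$ simply connected, that has local degree $N(v)$ at every point above each $v\in X$.
- **Growth of compositions** (Pólya, 1926). There is an absolute constant $c_0>0$ such that, for entire $G$ and $\rho$ with $\rho(0)=0$,
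$$M(r,G\circ\rho)\ge M\big(c_0M(r/2,\rho),\,G\big).\tag{6}$$

*Proof.* By Lemma 2(iv), with $\mathcal A$ the support of $\hat b$, we may assume that $h$ is a product of diffeomorphisms between intervals. Write $y=(s,w)$ with $s=y_a$, and $h(s,w)=(\eta(s),g(w))$. Both $y_a$ and $\hat y_a$ range over $\mathbb R$, so $\eta$ is a diffeomorphism of $\mathbb R$. After an affine change of $\hat y_a$, it is increasing and $\eta(0)=0$. Rescale the directions so that $b_a=\hat b_a=1$. Write $\xi=\xi_b$ and $\kappa=\kappa_b\le C$.

**Step 1: The marginal distribution functions are entire.** By Lemma 2(i), the point $c=y-b\,\xi/\kappa$ is constant along lines in direction $b$, and $\kappa(y)=\kappa(c)$. Multiplying (2) by a bounded function of $c$ and integrating gives
$$\mathbb E[\exp(-t\xi)\mid c]=\exp(t^2\kappa/2).$$
Given $c$, therefore, $\xi\sim\mathcal N(0,\kappa)$ and $y_a\sim\mathcal N(c_a,1/\kappa)$. In particular, $\xi$ has all exponential moments.

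The distribution function $F$ of $y_a$ has derivative
$$F'(s)=\mathbb E\Big[\sqrt{\kappa/2\pi}\,\exp\big(-\kappa(s-c_a)^2/2\big)\Big].$$
For complex $s$, the integrand is bounded by $\sqrt C\exp(C(\operatorname{Im}s)^2/2)$. Hence $F$ is entire, $F'>0$ on $\mathbb R$, and
$$\log M(r,F)=O(r^2).\tag{7}$$
The same holds for the distribution function $\hat F$ of $\hat y_a$. Since $F=\hat F\circ\eta$, the map $\eta$ is real analytic.

**Step 2: A second pair of entire functions.** Put $\alpha=\frac12+\mathrm i$. We construct nonzero entire functions $\varphi,\hat\varphi$ with
$$\varphi=(\hat\varphi\circ\eta)\,(\eta')^\alpha\quad\text{on }\mathbb R.\tag{8}$$

Let $\psi=p^\alpha$, extended by zero outside $\Omega$. Since $|\psi|^2=p$, the operator $A$ with kernel $\psi(s,w)$ is Hilbert–Schmidt. So $K=AA^*$ is a nonzero positive trace-class operator on $L^2(\mathbb R)$, with kernel
$$K(s,s')=\int\psi(s,w)\,\overline{\psi(s',w)}\,dw.$$
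Define $\hat K$ in the same way from $\hat p$. We have $p=(\hat p\circ h)\,\eta'\,|\det J_g|$ and $\alpha+\bar\alpha=1$, so a change of variables in $w$ gives
$$K(s,s')=\eta'(s)^\alpha\,\hat K(\eta(s),\eta(s'))\,\eta'(s')^{\bar\alpha}.$$
Thus the unitary map $f\mapsto(f\circ\eta)(\eta')^\alpha$ carries $\hat K$ to $K$. For a common eigenvalue $\lambda>0$, we obtain eigenfunctions $\varphi,\hat\varphi$ that satisfy (8) almost everywhere. It remains to show that they have entire representatives.

For $t\in\mathbb C$, let $A_t$ have kernel $\psi\exp(-\alpha(t\xi+t^2\kappa/2))$. By Step 1 and dominated convergence, $t\mapsto A_t$ is entire in Hilbert–Schmidt norm. Hence $K_t=A_t(A_{\bar t})^*$ is entire in trace norm. For real $t$, the kernel of $A_t$ is $\psi(y+tb)$ by (2). The shift in $w$ disappears on integration, so
$$K_t=U_tKU_{-t}\quad(t\in\mathbb R),\qquad\text{where }(U_tf)(s)=f(s+t).$$

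For each $\zeta$, the Fredholm determinant $\det(I-\zeta K_t)$ is entire in $t$ and constant for real $t$. It is therefore constant, and the nonzero spectrum of $K_t$ does not depend on $t\in\mathbb C$. For a small circle $\Gamma$ around $\lambda$, the Riesz projection
$$\Pi_t=\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta-K_t)^{-1}d\zeta$$
is consequently entire in $t$. For real $t$ it equals $U_t\Pi_0U_{-t}$.

Functions with compactly supported Fourier transform form a dense subspace of $L^2(\mathbb R)$, and $\Pi_0$ has finite rank. So $\varphi=\Pi_0f$ for some such $f$. The map $t\mapsto U_tf$ has an entire extension. Hence $t\mapsto\Pi_tU_tf$ is an entire $L^2$-valued function that equals $U_t\varphi$ for real $t$.

By the identity theorem, applied on each bounded interval of frequencies, its Fourier transform is $e^{\mathrm it\omega}\mathcal F\varphi(\omega)$ for all complex $t$. Thus $e^{r|\omega|}\mathcal F\varphi\in L^2$ for every $r>0$, and Fourier inversion shows that $\varphi$ is entire. The same argument applies to $\hat\varphi$, and (8) holds everywhere by continuity.

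**Step 3: A common factor with matching local degrees.** Define the meromorphic function
$$\Theta=\frac1{F'}\Big(\frac{\varphi'}{\varphi}-\alpha\frac{F''}{F'}\Big),$$
and define $\hat\Theta$ likewise. Take logarithmic derivatives of (8) and of $F'=(\hat F'\circ\eta)\eta'$. The terms in $\eta''/\eta'$ cancel, giving
$$(F,\Theta)=(\hat F,\hat\Theta)\circ\eta\tag{9}$$
in a complex neighborhood of $0$.

We factor both pairs through one Riemann surface, in the spirit of the common right factors of Eremenko & Rubel (1996). Consider the classical space of function elements, including ramified ones (Weyl, 1964, §§2–3). Its points are convergent Puiseux series $\sum_{j\ge j_0}a_j(\zeta-\zeta_0)^{j/n}$, with $\zeta_0\in\mathbb C$ and $n$ minimal, taken up to the choice of root. Its components are Riemann surfaces with local coordinates $(\zeta-\zeta_0)^{1/n}$. The center of a series defines a holomorphic function $F_0$ on this space, and its value at the center defines a meromorphic function $\Theta_0$.

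For $t\in\mathbb C$, let $\pi(t)$ be the expansion of $\Theta$ at $t$ in fractional powers of $F-F(t)$. The map $\pi$ is holomorphic and nonconstant, with $F=F_0\circ\pi$ and $\Theta=\Theta_0\circ\pi$. Define $\hat\pi$ likewise. By (9), $\pi=\hat\pi\circ\eta$ near $0$. Hence $X=\pi(\mathbb C)\cup\hat\pi(\mathbb C)$ is a connected Riemann surface. It is noncompact because $F_0$ is nonconstant.

Let $v=\pi(t)$. Let $N$ be the local degree of $\pi$ at $t$, and $n$ that of $F_0$ at $v$. Then $F'$ vanishes to order $Nn-1$ at $t$. Taking residues in $\Theta\,dF=\pi^*(\Theta_0\,dF_0)$ gives
$$\operatorname{ord}_t\varphi-\alpha(Nn-1)=N\operatorname{Res}_v(\Theta_0\,dF_0).$$
Since $\operatorname{Im}\alpha=1$, the imaginary parts give
$$1/N=n+\operatorname{Im}\operatorname{Res}_v(\Theta_0\,dF_0).$$
The right side depends only on $v$, and the same formula holds for $\hat\pi$. So $\pi$ and $\hat\pi$ have one common local degree $N(v)$ at all preimages of $v$.

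The image of a small disc around one such preimage is a neighborhood of $v$ in which $N=1$, except possibly at $v$. The set $\{N>1\}$ is therefore closed and discrete in $X$.

**Step 4: Removing the critical points.** Let $\tau:\tilde X\to X$ be the simply connected branched covering with local degrees $N$. Over a small disc around $v$, each sheet of $\tau$ has the form $u\mapsto u^{N(v)}$. The map $\pi$ has the same form near each preimage of $v$. Hence every germ of a lift of $\pi$ continues along every path in $\mathbb C$.

By the monodromy theorem, $\pi=\tau\circ\rho$ for a holomorphic map $\rho:\mathbb C\to\tilde X$. Comparing local degrees shows that $\rho$ has no critical points. In the same way, the germ $\rho\circ\eta^{-1}$ at $0$ extends to a lift $\hat\rho$ of $\hat\pi$ without critical points.

The surface $\tilde X$ is noncompact, and it is not the disc by Liouville's theorem. By uniformization, we may take $\tilde X=\mathbb C$, with $\rho(0)=\hat\rho(0)=0$. The nonconstant entire function $G=F_0\circ\tau$ then satisfies
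$$F=G\circ\rho,\qquad\hat F=G\circ\hat\rho,\qquad\rho=\hat\rho\circ\eta\ \text{ on }\mathbb R,\tag{10}$$
where the last identity extends from a neighborhood of $0$ by real analyticity.

Since $M(r,G)$ grows at least linearly, (6) and (7) give $\log M(r,\rho)=O(r^2)$, and likewise for $\hat\rho$. By Cauchy's estimate and Hadamard's factorization theorem,
$$\rho'=e^{P},\qquad\hat\rho'=e^{\hat P},$$
for complex polynomials $P,\hat P$ of degree at most two.

**Step 5: The map $\eta$ is affine.** By (10), $e^{P}=e^{\hat P\circ\eta}\eta'$ on $\mathbb R$. So $\operatorname{Im}P-\operatorname{Im}\hat P\circ\eta$ is a constant multiple of $2\pi$ there.

Suppose first that $\operatorname{Im}P$ is nonconstant on $\mathbb R$. The real polynomials $\operatorname{Im}P$ and $\operatorname{Im}\hat P$ then have equally many critical points, and hence equal degree. If the degree is one, $\eta$ is affine. If it is two, $\eta$ matches their vertices, so $(\eta(s)-\eta(s_0))^2$ is a constant multiple of $(s-s_0)^2$. As $\eta$ is increasing, it is again affine.

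Otherwise, multiply $\rho$ and $\hat\rho$ by a common constant of modulus one, adjusting $G$, so that $P$ and $\hat P$ may be taken real. Let $I$ be the interval $\rho(\mathbb R)=\hat\rho(\mathbb R)$. There are three cases.

- *$I$ is bounded.* Then $P$ and $\hat P$ are strictly concave quadratics. After $I$ is rescaled to $(0,1)$, both $\rho$ and $\hat\rho$ are Gaussian distribution functions. Hence $\eta=\hat\rho^{-1}\circ\rho$ is affine.
- *$I$ is a half-line with endpoint $v$.* Then $P$ and $\hat P$ have degree one. Both $\log|\rho-v|$ and $\log|\hat\rho-v|$ are affine, and hence so is $\eta$.
- *$I=\mathbb R$.* Then each of $P,\hat P$ is constant or a strictly convex quadratic. By (10), $G$ is bounded on $\mathbb R$, so it is not a polynomial, and $\log M(r,G)/\log r\to\infty$. If $P$ were quadratic, $\log M(r,\rho)$ would be at least a positive multiple of $r^2$ for large $r$. Then (6) would give $\log M(r,F)/r^2\to\infty$, contradicting (7). So $P$ is constant, as is $\hat P$ by the same argument, and $\eta$ is affine. ∎

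**Proposition 2 (One transition).** *Let $y=\mu(z)+B\epsilon$ and $\hat y=\hat\mu(\hat z)+\hat B\hat\epsilon$ satisfy Assumptions 1 and 2, with innovation dimensions $q$ and $\hat q$. Let $\hat y=h(y)$ for a component-wise diffeomorphism $h$ between their domains. Let $\mathcal S$ index the nonzero rows of $B$. Take $\mathcal T=\mathcal S$ or, if $h$ is known to be affine, let $\mathcal T$ be the set of all coordinates.*

*If $\mu_{\mathcal T}$ is curved, then $\hat q\le q$. If moreover $\hat q=q$, then $h_a$ is affine for all $a\in\mathcal T$, and*
$$\hat z=k(z),\qquad\hat\epsilon=R\epsilon,\qquad\hat\mu\circ k=h\circ\mu,\tag{11}$$
*where $R$ is invertible and $k$ is a diffeomorphism that is component-wise up to permutation.*

*Proof.* **Step 1: Innovation subspaces.** Let $\hat{\mathcal S}$ index the nonzero rows of $\hat B$, and put $\tilde h=h^{\hat{\mathcal S}}$. By Lemma 2(iii) and Proposition 1, $h_a$ is affine for $a\in\mathcal S\cap\hat{\mathcal S}$. Hence $\tilde h_a$ is affine for every $a\in\mathcal T$, and
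$$\tilde y:=\tilde h(y)=\tilde h(\mu(z))+DB\epsilon\tag{12}$$
for a nonsingular diagonal matrix $D$.

The mean in (12) is not ruled, since its coordinates in $\mathcal T$ are an invertible affine image of $\mu_{\mathcal T}$. By Lemma 2(iv), every nonzero vector in $\operatorname{Im}\hat B$ is a Gaussian direction of $\tilde y$. Lemma 2(iii) gives $\operatorname{Im}\hat B\subseteq\operatorname{Im}DB$, so $\hat q\le q$.

If $\hat q=q$, then $DB=\hat BR$ for an invertible $R$. In particular $\hat{\mathcal S}=\mathcal S$, so $h_a$ is affine for all $a\in\mathcal T$, and
$$J_hB\equiv\hat BR.\tag{13}$$

**Step 2: Conditional means.** By (13) and Lemma 2(ii), the score of $Bu$ at $y$ equals that of $\hat BRu$ at $h(y)$. By Lemma 2(iii), it follows that $\epsilon=0$ exactly when $\hat\epsilon=0$. So $h(\mu(z))=\hat\mu(k(z))$ for some map $k$, and (13) gives
$$h(\mu(z)+B\epsilon)=\hat\mu(k(z))+\hat BR\epsilon.$$
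The diffeomorphism $\hat f^{-1}\circ h\circ f$ is therefore $(z,\epsilon)\mapsto(k(z),R\epsilon)$. This proves (11) and shows that $k$ is a diffeomorphism.

**Step 3: State coordinates.** Since $h_{\mathcal T}$ is affine, the map $h_{\mathcal T}^{-1}\circ\hat\mu_{\mathcal T}$ is additive. Its composition with $k$ is $\mu_{\mathcal T}$, so Lemma 1 applies. ∎

## C Proof of Theorem 2

*Proof.* We use the induction of Appendix B and omit layer indices. In both parts, Proposition 2 handles the observed layer, where $h$ is the identity.

**Part (i).** At the other layers, apply Proposition 2 with $\mathcal T=\mathcal S$. This gives component-wise identification, linear identification of the innovations, and affine identification on $\mathcal S$.

Let $a\notin\mathcal S$. By (11), $h_a\circ\mu=\hat\mu_a\circ k$, which is locally additive. Its mixed derivatives therefore give
$$\partial_a^2h_a(\mu(z))\,\partial_i\mu_a(z)\,\partial_j\mu_a(z)=0\qquad(i\ne j).$$
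If $\nabla\mu_a$ has two nonzero entries on a dense set, then $\partial_a^2h_a=0$ on $\mu(\mathcal Z)$ by continuity. By (13), $J_h$ is invariant under shifts in $\operatorname{Im}B$, so $\partial_a^2h_a=0$ on the whole connected domain. Hence $h_a$ is affine.

If instead $\mu_a$ depends on one coordinate, replace $y_a$ by $\sinh y_a$, and compose the $a$th curve of the next transition with $\sinh^{-1}$. Both adjacent transitions remain additive and invertible, and the innovations and observations are unchanged. So $y_a$ is not affinely identifiable.

**Part (ii).** The derivation of (12) does not use curvature, so it remains valid. Nonzero vectors $DBu$ and $\hat B\hat u$ are Gaussian directions of $\tilde y$. The latter have scores $\hat u^\top\hat\Lambda\hat\epsilon$ and precisions $\hat u^\top\hat\Lambda\hat u$. By Lemma 2(i), $\hat\Lambda$ is constant and $\hat\epsilon$ is affine along every line $y+tBu$.

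By (4), $\hat Q$ has no zero row, so its column space contains a vector $\lambda$ with no zero entry. We have $\lambda^\top h(y)=\lambda^\top\hat B\hat\epsilon$. Choose $b\in\operatorname{Im}B$ with support $\mathcal S$, and differentiate twice along $b$. By Lemma 2(iv), each $h_a$ with $a\in\mathcal S$ is a function of $y_a\in\mathbb R$, and we obtain
$$\sum_{a\in\mathcal S}\lambda_ab_a^2\,h_a''(y_a)=0.$$
Varying one coordinate at a time shows that each such $h_a''$ is locally constant on $\mathbb R$, hence constant. Since $h_a$ is monotone on $\mathbb R$, it is affine.

Thus $J_hB$ is constant. By Lemma 2(ii), the nonzero vectors in its column space are Gaussian directions of $\hat y$ with constant precision, so they lie in $\operatorname{Im}\hat B$. As the widths agree, (13) holds, and Step 2 of Proposition 2 gives (11). In particular, $\mathbb E[\hat\epsilon\mid z]=0$, which is H6.

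We finish with the null-space argument of Lyu & Fu (2022) and Anonymous (2026), which now needs no deconvolution. By (11), $\hat Q^\top h(\mu(z))=0$. Its mixed derivatives are the equations in (4), with $v_a=\partial_a^2h_a(\mu(z))$, so $v=0$. Invariance of $J_h$ along $\operatorname{Im}B$ shows that $h$ is affine everywhere. Proposition 2, with $\mathcal T$ the set of all coordinates, completes the induction step. ∎
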